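# One-Pixel Robustness Yields Many-Pixel Robustness: A Sharp Linear Law, Consequences for Adversarial Risk, and Centroid Based Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier can defend itself against one-pixel attacks by rejecting doubtful inputs. We prove that, when pixels are independent, every such defense can be upgraded to larger attacks at linear cost. If rejecting a fraction $w$ of the inputs stops all one-pixel attacks, then rejecting a fraction at most $rw$ stops all $r$-pixel attacks, and no remaining prediction changes. The factor $r$ is optimal. It does not depend on the number of pixels, their distributions, or the number of classes. The same law holds in every norm for every log-concave input distribution, and up to a factor $3/2$ for weakly dependent pixels. For product and log-concave inputs it follows that the optimal adversarial error grows at most linearly with the attack budget, whatever the labels are. The discrete proof rests on a many-class cut theorem of Lehman–Ron and Plünnecke type.

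## 1 Introduction

Hess, Duivesteijn, and Mocanu (2020) read a softmax layer as a nearest-centroid rule. They argue that a robust network needs a small Lipschitz modulus, should map confidently classified points close to their centroids, and should doubt all other points. Their main evidence is a reduced success rate of the one-pixel attack (Su, Vargas, and Sakurai 2019).

Two questions remain. How much doubt does a small Lipschitz modulus require? And what does resistance to so weak an attack say about stronger ones? For a fixed classifier it says almost nothing. On $n$ pixels, the fraction of vulnerable inputs can jump from $4/n$ to $1$ when the attacker is given a second pixel (Section 6). The answer changes once we may enlarge the set of rejected inputs.

**Main Contribution.** *Let the pixels be independent, and let the number of classes be arbitrary. Suppose that a classifier rejects with probability $w$, and that no one-pixel change turns an accepted prediction into a different accepted prediction. Then, for every $r$, rejecting further inputs makes the same true of $r$-pixel changes, with total rejection probability at most $rw$ (cf. Theorem 2). The factor $r$ cannot be improved.*

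### 1.1 Auxiliary Contributions

The law is not tied to independence or to the Hamming distance.

**Auxiliary Contribution 1.** *For weakly dependent pixels, such as high-temperature Markov random fields, the factor is $r$ for two classes and at most $3r/2$ in general (cf. Theorem 2). For every log-concave distribution and every norm, raising the budget from $s$ to $r$ costs a factor $r/s$, up to an arbitrarily small additive term (cf. Theorem 3).*

The second statement covers $\ell_2$ and $\ell_\infty$ attacks on Gaussian inputs with arbitrary covariance. The law also governs classifiers that never reject.

**Auxiliary Contribution 2.** *For product or log-concave inputs and arbitrary labels, multiplying the attack budget by an integer $k$ multiplies the optimal adversarial error by at most $k$ (cf. Theorem 4).*

Finally, it answers the first question above.

**Auxiliary Contribution 3.** *In the setting of the Main Contribution, a feature map with Lipschitz modulus $2/r$ sends all but a fraction $rw$ of the inputs exactly to the centroid of their predicted class (cf. Corollary 1).*

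## 2 Related Work

The closest mathematics concerns two sets of terminals. Lehman and Ron (2001) connect matched subsets of two levels of the Boolean cube by vertex-disjoint paths. Chakrabarty and Seshadhri (2016) use this theorem to turn violations of monotonicity at average distance $r$ into disjoint violated edges, losing a factor $O(r)$. They later gave a proof by cuts and coordinate projections (2024). In the theory of Plünnecke's inequality (Ruzsa 1989), Petridis (2011) shows that a minimum separating set of a commutative layered graph can be moved to the two outer layers.

For two classes and the uniform distribution, Theorem 2 can be extracted from Petridis's result. We take the idea of moving a cut, and the double count in Lemma 3(a), from this line of work. Many classes pose a new difficulty. A single rejected point can separate many pairs of classes, and treating the pairs one at a time counts it many times. Lemma 3(b) and Theorem 1 avoid this loss entirely.

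Our hypothesis on finite spaces is a strict, reversible form of non-negative sectional curvature. Caputo, Münch, and Salez (2024) use this curvature condition for entropy contraction and verify it for high-temperature spin systems. Lemma 1(b) follows their idea. In the continuous case we use McCann's (1997) displacement interpolation, with the general costs of Gangbo and McCann (1996), as in Agueh (2005).

The smallest vertex sets that break the cube into small pieces are now known up to a constant factor (Balogh, Mészáros, and Wagner 2018; arXiv:2612.47453). Our question is instead how cheaply an arbitrary given separator can be thickened.

### 2.1 Adversarial Attacks

Concentration of measure bounds adversarial error from below (Mahloujifar, Diochnos, and Mahmoody 2019; Shafahi et al. 2019). Optimal transport describes the optimal error at a fixed budget (Bhagoji, Cullina, and Mittal 2019; Pydi and Jog 2020; García Trillos, Jacobs, and Kim 2023). As the budget tends to zero in fixed dimension, the rescaled excess error becomes a perimeter (Bungert and Stinson 2024).

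Tramèr (2022) converts detection at budget $2r$ into classification at budget $r$ and back, and we use his conversion in Theorem 4. We know of no earlier result that bounds the optimal error at a large budget by a dimension-free multiple of the error at a small one.

## 3 Why One Pixel Suffices: Moving Cuts into the Classes

We first isolate the property of the input distribution that the proof uses (Section 3.1). We then treat classes at distance two (Section 3.2), and finally all distances (Section 3.3).

**Definition 1.** Let $(\mathcal X,d)$ be a metric space with a probability measure $\mu$. A *classifier* is a measurable map $f:\mathcal X\to\{1,\dots,c\}\cup\{\bot\}$. Its *classes* are $A_i=f^{-1}(i)$, its *rejection set* is $W=f^{-1}(\bot)$, and its *doubt* is $\mu(W)$. It is *$r$-immune* if $d(x,y)>r$ whenever $x$ and $y$ lie in different classes. A *restriction* of $f$ is a classifier $f'$ with $f'(x)\in\{f(x),\bot\}$ for all $x$.

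### 3.1 Coupled Input Spaces

Throughout Section 3, $\mathcal X$ is a finite graph, $d$ is its graph distance, and $\mu$ is positive. We write $x\sim y$ for $d(x,y)\le1$. The main example is $\Omega^n$ with the Hamming distance, where $\Omega$ is a finite set of pixel values.

**Definition 2.** The space is *coupled* if it carries a Markov kernel $K$ with the following properties.

1. $\mu(x)K(x,x')=\mu(x')K(x',x)$, and $K(x,x')=0$ unless $x\sim x'$.
2. For every ordered pair $y\sim z$ there is a coupling $(y',z')$ of $K(y,\cdot)$ and $K(z,\cdot)$ such that $y'\sim z'$ always, and $y'=z'=z$ with positive probability.

It is *jointly coupled* if all these couplings have the form $(\psi(y),\psi(z))$ for a single random map $\psi:\mathcal X\to\mathcal X$.

**Lemma 1.** *Let $\mathcal X=\Omega^n$, and let $\mu_j(\cdot\mid x)$ be the law of pixel $j$ given the other pixels of $x$.*

*(a) If the pixels are independent, the space is jointly coupled.*

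*(b) The space is coupled if, for every ordered pair $y,z$ that differs in exactly one pixel $i$,*
$$\sum_{j\ne i}d_{\rm TV}\big(\mu_j(\cdot\mid y),\mu_j(\cdot\mid z)\big)<\mu_i(z_i\mid y).\tag{1}$$

*Proof.* (a) Let $\psi$ choose a pixel uniformly and overwrite it with a fresh sample from its marginal. The resulting kernel is reversible, and $\psi$ preserves $\sim$. If $y$ and $z$ agree outside pixel $i$, then writing $z_i$ into pixel $i$ sends both to $z$.

(b) From $x$, let $K$ change pixel $j$ to the value $v\ne x_j$ with probability $\mu_j(v\mid x)/(2n)$, and stay at $x$ otherwise. This kernel is reversible and moves with probability at most $1/2$. The case $y=z$ is therefore immediate.

Let $y$ and $z$ differ in pixel $i$. Each change at a pixel $j\ne i$ is made in both points together, with the smaller of its two probabilities. Pair the surplus changes of $z$ with the move $y\to z$, and the surplus changes of $y$ with the move $z\to y$. By (1) this is possible, and it leaves part of the move $y\to z$ unused. All unused moves concern pixel $i$. Perform each of them while the other point stays. The total probability used is at most $1$, and the two points always end at distance at most one. $\square$

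Condition (1) holds for Ising models of bounded degree and bounded external field above a temperature that does not depend on $n$. The proof of (a) also covers patch attacks. There, $x\sim y$ means that $x$ and $y$ differ within one patch from a given family, and $\psi$ overwrites a random patch.

The *$m$-th power* of the space is the graph in which $x$ and $y$ are related when $d(x,y)\le m$. Its distance is $\lceil d/m\rceil$.

**Lemma 2.** *Powers of a (jointly) coupled space are (jointly) coupled.*

*Proof.* We use the kernel $K^m$. Let $1\le d(y,z)=l\le m$, and glue the couplings of Definition 2 along a shortest path from $y$ to $z$. This gives one step with $d(y',z')\le l$. With positive probability the last edge of the path collapses onto $z$, and then $z'=z$ and $d(y',z)\le l-1$. For equal points use the diagonal coupling, and note that $K(z,z)>0$. After $m$ such steps the distance is still at most $m$, and both points equal $z$ with positive probability. In the joint case, the same argument applies to the composition of $m$ independent copies of $\psi$. $\square$

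### 3.2 Trading Midpoints for Endpoints

Put $\kappa=1$ if $c=2$ or if the space is jointly coupled. Put $\kappa=2$ otherwise.

Let $U_1,\dots,U_c$ be sets at pairwise distance at least two, with union $U$. Let $O$ be the set of points adjacent to at least two of them. It is disjoint from $U$. For $S\subseteq U$, let $Z(S)$ be the set of $z\in O$ that are adjacent to at most one of the sets $U_i\setminus S$. Thus $Z(S)$ consists of the midpoints that are no longer contested once $S$ is deleted, and $Z(\emptyset)=\emptyset$.

**Lemma 3.** *Let the space be coupled.*

*(a) If $c=2$ and $O\neq\emptyset$, then some $S\subseteq U$ satisfies $\mu(S)<\mu(Z(S))$.*

*(b) For every $c$, some $S\subseteq U$ satisfies $Z(S)=O$ and $\mu(S)\le\kappa\,\mu(O)$.*

*Proof.* Put $h(y)=K(y,O)$. We claim that
$$h(y)>K(z,U\setminus U_i)\qquad\text{whenever } y\in U_i,\ z\in O,\ y\sim z.\tag{2}$$
Take the coupling $(y',z')$. If $z'\in U\setminus U_i$, then $y'\sim y$ and $y'\sim z'$, so $y'\in O$. On the event $y'=z'=z$ we also have $y'\in O$, although $z'\notin U$. This proves (2). By reversibility,
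$$E_i:=\sum_{y\in U_i}\mu(y)h(y)=\sum_{z\in O}\mu(z)K(z,U_i).\tag{3}$$

(a) Assume $E_1\le E_2$. Choose $\theta$ uniformly in $[0,1]$ and let $S=\{y\in U_1:h(y)>\theta\}$. Then $\mathbb E\,\mu(S)=E_1$. A point $z\in O$ lies in $Z(S)$ when $\theta<\min\{h(y):y\in U_1,\ y\sim z\}$. By (2), this has probability greater than $K(z,U_2)$. Hence $\mathbb E\,\mu(Z(S))>E_2\ge E_1$.

(b) Assume $O\ne\emptyset$. It suffices to find a nonempty $S$ with $\mu(S)\le\kappa\mu(Z(S))$. Deleting it replaces $O$ by $O\setminus Z(S)$, and we finish by induction on $|U|$.

For $c=2$, part (a) provides $S$. In general, put $E=\sum_iE_i$, which is positive by (2). We construct a random $S$ with $\mathbb E\,\mu(S)=E$ and $\mathbb E\,\mu(Z(S))\ge E/\kappa$. Since $Z(\emptyset)=\emptyset$, some nonempty outcome is then as required.

If the space is jointly coupled, take
$$S=\{y\in U:\psi(y)\in O\}.$$
Suppose that $z\in O$ and $\psi(z)\in U_i$. Let $y\sim z$ lie in $U_j$ with $j\ne i$. Then $\psi(y)\sim y$ and $\psi(y)\sim\psi(z)$, so $\psi(y)\in O$ and $y\in S$. Deleting $S$ therefore removes all classes other than $i$ from the neighborhood of $z$ at once. Thus $z\in Z(S)$ with probability at least $K(z,U)$, and (3) gives $\mathbb E\,\mu(Z(S))\ge E$.

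If the space is only coupled, take $S=\{y\in U:h(y)>\theta\}$ with $\theta$ uniform. Given $z\in O$, all but at most one index $i$ satisfy $K(z,U_i)\le K(z,U)/2$. By (2), the neighbors of $z$ in these $U_i$ lie in $S$ when $\theta\le K(z,U)/2$. Hence $\mathbb E\,\mu(Z(S))\ge E/2$. $\square$

### 3.3 The Cut Theorem and the Linear Law

Let $A_1,\dots,A_c$ have pairwise distance at least an integer $R\ge2$, and let $A$ be their union. A *bridge* is a walk $x_0\sim\dots\sim x_R$ whose ends lie in different classes. It is necessarily a shortest path. A *cut* is a set that meets every bridge.

**Theorem 1.** *In a coupled space, for every cut $C$ there is a cut $C^*\subseteq A$ such that $\mu(C^*)\le\mu(C)$ if $R$ is odd, and $\mu(C^*)\le\kappa\,\mu(C)$ if $R$ is even.*

*Proof.* If a bridge starts in $A_i$, the separation of the classes gives
$$d(x_u,A_i)=u,\qquad d(x_u,A_j)\ge R-u\quad(j\ne i).\tag{4}$$
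Every point of a bridge is within $R/2$ of one of its ends. So (4) implies:

$(*)$ If a bridge contains a point $x$ with $d(x,A_i)=t<R/2$, then it has an end in $A_i$. Read from that end, it has $x=x_t$.

We may assume that $C$ is a cut of minimum measure. As $\mu$ is positive, each $z\in C$ lies on a bridge that meets $C$ only in $z$. Orient this bridge so that $z=x_t$ with $t\le R/2$, and let it start in $A_i$.

*Step 1: either $t=0$ or $t=R/2$.* Suppose that $0<t<R/2$. Define two sets.

- $U_1$ is the set of last points of walks of length $t-1$ that start in $A_i$ and avoid $C$.
- $U_2$ is the set of first points of walks of length $R-t-1$ that end in $A\setminus A_i$ and avoid $C$.

These sets have distance at least two, since otherwise two classes would have distance less than $R$. Their set $O$ of common neighbors contains $z$. Each point of $O$ has position $t$ on a bridge from $A_i$ whose other points avoid $C$. Hence $O\subseteq C$, and every point of $O$ has distance $t$ from $A_i$.

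Lemma 3(a) gives $S\subseteq U_1\cup U_2$ with $\mu(S)<\mu(Z(S))$. The set $C'=(C\setminus Z(S))\cup S$ has smaller measure than $C$, so some bridge avoids it. This bridge meets $C$, and does so only within $Z(S)$. By $(*)$, it can be read from $A_i$, and then it meets $C$ exactly at position $t$. Its preceding point lies in $U_1\setminus S$, and its following point lies in $U_2\setminus S$. This contradicts the definition of $Z(S)$.

If $R$ is odd, Step 1 shows that $C\subseteq A$, and we are done.

*Step 2: $R=2m$.* By Step 1 and (4), every point of $C\setminus A$ has distance exactly $m$ from $A$. Consider the sets $U_i=A_i\setminus C$ in the $m$-th power of the space, where they have pairwise distance at least two. A point of the corresponding set $O$ is the midpoint of a bridge whose ends avoid $C$. The other interior points of this bridge have distance between $1$ and $m-1$ from $A$, so they avoid $C$ too. Therefore $O\subseteq C\setminus A$.

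Lemmas 2 and 3(b) give $S\subseteq A$ with $Z(S)=O$ and $\mu(S)\le\kappa\mu(C\setminus A)$. The set $C^*=(C\cap A)\cup S$ is a cut, because a bridge that avoided it would have its midpoint in $O\setminus Z(S)$. $\square$

**Theorem 2.** *Let $s,k\ge1$ be integers, and let $f$ be an $s$-immune classifier with doubt $w$ on a coupled space. Then $f$ has a $ks$-immune restriction with doubt at most*
$$\big(k+(\kappa-1)\lfloor k/2\rfloor\big)\,w.$$
*In particular, the bound is $kw$ for every product distribution on $\Omega^n$ and every number of classes. Under (1), it is $kw$ for two classes and at most $\frac32kw$ in general.*

*Proof.* By Lemma 2 we may pass to the $s$-th power and assume $s=1$. Then the rejection set $W$ of $f$ meets every walk between different classes of $f$.

Put $f_1=f$, and suppose that $f_{R-1}$ is an $(R-1)$-immune restriction. Its classes have pairwise distance at least $R$, and the original set $W$ is a cut for them. Reject the set $C^*$ of Theorem 1. The result $f_R$ is $R$-immune. The doubt has grown by at most $w$ if $R$ is odd, and by at most $\kappa w$ if $R$ is even. Summing over $R=2,\dots,k$ gives the bound.

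The special cases follow from Lemma 1. A product distribution in which some pixel values have probability zero is a limit of positive ones. Since $f$ has finitely many restrictions, the bound passes to the limit. $\square$

The restrictions $f_1,f_2,\dots$ are nested. They are therefore obtained by thresholding a single confidence score, which serves all budgets at once.

## 4 Norm-Bounded Attacks and Log-Concave Inputs

Now let $\mathcal X=\mathbb R^n$ with any norm $\|\cdot\|$, and write $|\cdot|$ for the Euclidean norm. Let $\mu$ have density $p$, and put $V=p^{-1/n}\in(0,\infty]$. We assume that, for some $\Lambda\ge1$ and $r_0\in(0,\infty]$,
$$V\big((1-t)x+ty\big)\le\Lambda^{1/n}\big((1-t)V(x)+tV(y)\big)\qquad(0<t<1,\ \|x-y\|<r_0).\tag{5}$$

The case $\Lambda=1$, $r_0=\infty$ describes the *convex measures* of Borell (1975). They include all log-concave densities and all multivariate Student densities. Other values of $\Lambda$ allow several modes. For example, if $\nabla^2\log p\preceq\beta I$ with $\beta\ge0$, then (5) holds for the Euclidean norm with $\Lambda=e^{\beta r_0^2/8}$.

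Transport along segments replaces the Markov kernel. The next lemma adapts McCann's argument to a hard bound on the distance traveled.

**Lemma 4.** *Let $\nu_0,\nu_1\le\mu$ be compactly supported measures that have a coupling supported in $\{\|x-y\|\le b\}$, where $b<r_0$. Then they have such a coupling whose image $\nu_t$ under $(x,y)\mapsto(1-t)x+ty$ satisfies $\nu_t\le\Lambda\mu$ for all $t\in(0,1)$.*

*Proof.* Let $g$ be the Euclidean distance to the ball $\{\|v\|\le b\}$. Let $g_k$ be a smooth convex function within $1/k$ of $g$, and put $h(v)=|v|^2+kg_k(v)$.

We use the theorem of Gangbo and McCann (1996) for a strictly convex cost $h(x-y)$, compact supports, and an absolutely continuous source. It states that the optimal coupling $\pi_k$ is induced by a map $T$. Moreover, there is a potential $\varphi(x)=\min_{y\in\operatorname{supp}\nu_1}(h(x-y)-\chi(y))$ whose minimum is attained at $y=T(x)$ for $\nu_0$-almost every $x$. Thus $T(x)=x-(\nabla h)^{-1}(\nabla\varphi(x))$.

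The function $\varphi$ is locally semiconcave. By Alexandrov's theorem, $T$ is differentiable on a set of full $\nu_0$-measure, to which we restrict it. There,
$$DT=H^{-1}(H-\nabla^2\varphi),\qquad H=\nabla^2h(x-T(x))\succ0.$$
We have $H-\nabla^2\varphi\succeq0$, because $h(\cdot-T(x))-\varphi$ is minimal at $x$. Hence $DT$ has real nonnegative eigenvalues. Put $T_t=(1-t)\,\mathrm{id}+tT$, $J=\det DT$ and $J_t=\det DT_t$. Concavity of the geometric mean gives
$$J_t^{1/n}\ge(1-t)+tJ^{1/n}.\tag{6}$$

The map $T_t$ is injective. Indeed, suppose that $T_t(x)=T_t(x')$, and put $v=x-T(x)$ and $v'=x'-T(x')$. Then $x-T(x')=tv+(1-t)v'$ and $x'-T(x)=(1-t)v+tv'$. The minimizing property of $T(x)$ and $T(x')$ gives
$$h(v)+h(v')\le h\big(tv+(1-t)v'\big)+h\big((1-t)v+tv'\big).$$
Strict convexity forces $v=v'$, and so $x=x'$.

Let $q\le p$ be the density of $\nu_0$. For every Borel subset $E$ of the domain of $T$, the area formula gives
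$$\nu_0(E)\le\nu_1(T(E))\le\mu(T(E))\le\int_Ep(T)\,J.$$
So $q\le p(T)J$ almost everywhere on that domain. Where $q>0$, we get $V(x)\le q^{-1/n}$ and $V(T(x))\le J^{1/n}q^{-1/n}$. By (5) and (6),
$$q(x)\le\Lambda\,p(T_t(x))\,J_t(x)\qquad\text{if }\|x-T(x)\|<r_0.$$
By injectivity and the area formula, the part of $\pi_k$ on $\{\|x-y\|<r_0\}$ has all its interpolants bounded by $\Lambda\mu$.

The given coupling has cost bounded uniformly in $k$. Hence $\int g(x-y)\,d\pi_k\to0$, and the mass of the remaining part of $\pi_k$ tends to zero. Any weak limit point of $(\pi_k)$ has the required properties. $\square$

Many classes cause no loss, because nearly shortest segments between different pairs of classes cannot cross. Define the *$\delta$-middle* of a segment $[x,y]$ as $\{(1-t)x+ty:\delta\le t\le1-\delta\}$.

**Lemma 5.** *Let the norm be strictly convex and let $\delta>0$. For all sufficiently small $\varepsilon>0$, depending only on $\delta$ and the norm, the following holds. Suppose that classes have pairwise distance at least $\rho>0$, and that two segments of length at most $(1+\varepsilon)\rho$ each join two different classes. If their $\delta$-middles meet, then they join the same pair of classes.*

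*Proof.* Scale so that $\rho=1$, and move the meeting point to the origin. If the claim fails, compactness gives two segments $[x,y]$ and $[x',y']$ of length one that contain $0$ as an interior point. Each has two distinct labels at its ends, and the two pairs of labels differ. Differently labeled ends have distance at least one.

Let $x$ have the smallest norm $a>0$ among the four ends. Then $\|y\|=1-a$, and $\|x'\|,\|y'\|\le1-a$. One of $x',y'$, say $y'$, has a label different from that of $x$. So
$$1\le\|x-y'\|\le a+\|y'\|\le1.$$
By strict convexity, $y'$ is the point of norm $1-a$ on the ray opposite to $x$. Thus $y'=y$, and then $x'=x$. Equal points have equal labels, so the two pairs of labels agree, a contradiction. $\square$

**Theorem 3.** *Assume (5), and let $0<s\le r<r_0$ and $\eta>0$. Every $s$-immune classifier with doubt $w$ has an $r$-immune restriction with compact classes and doubt at most*
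$$\Big(1+\Lambda\,\frac{r-s}{s}\Big)w+\eta.$$
*For convex measures, and in particular for log-concave ones, the bound is $(r/s)w+\eta$ for all $r\ge s$.*

*Proof.* At an arbitrarily small cost in doubt, we may assume that the classes $A_i$ are compact. Let $W$ be the complement of their union.

Fix $r'\in(r,r_0)$, and replace the norm by the strictly convex norm $\|\cdot\|+\gamma|\cdot|$. This preserves (5) and $s$-immunity. For small $\gamma>0$, distance at least $r'$ in the new norm implies distance greater than $r$ in the old one. It therefore suffices to separate the classes by $r'$ in the new norm.

Fix $0<\delta<s/(2r')$. Choose $\varepsilon$ small enough for Lemma 5 and such that $r'/s$ is an integer power of $1+\varepsilon$. Suppose that compact sets $B_i\subseteq A_i$ have pairwise distance at least $\rho\ge s$, and that $L=(1+\varepsilon)\rho\le r'$. We bound the cost of raising their distance to $L$.

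For $i<j$, let $F_{ij}=\{(x,y)\in B_i\times B_j:\|x-y\|\le L\}$. Let $G_{ij}$ be the union of the $\delta$-middles of the corresponding segments. By Lemma 5, the compact sets $G_{ij}$ are pairwise disjoint.

Let $\tau_{ij}$ be the largest mass of a measure on $F_{ij}$ whose two marginals are at most $\mu$. By the measure version of König's theorem (Kellerer 1984),
$$\tau_{ij}=\inf\big\{\mu(S)+\mu(S'):F_{ij}\subseteq(S\times\mathbb R^n)\cup(\mathbb R^n\times S')\big\},\tag{7}$$
where $S$ and $S'$ are Borel sets. By Lemma 4, there is a maximizing measure whose interpolants satisfy $\nu_t\le\Lambda\mu$. We estimate $I=\int_\delta^{1-\delta}\nu_t(W)\,dt$ from both sides.

After a segment from $A_i$ to $A_j$ leaves $A_i$ for the last time, it stays in $W$ for a length of at least $s$. Hence
$$I\ge\tau_{ij}\Big(\frac sL-2\delta\Big)\ge\tau_{ij}\,\frac{s-2\delta r'}{L}.$$

On the other hand, let $z=(1-t)x+ty$ with $(x,y)\in F_{ij}$. Since $d(y,B_i)\ge\rho$,
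$$tL-\varepsilon\rho=\rho-(1-t)L\le d(z,B_i)\le tL.$$
For a fixed $z$, these inequalities confine $t$ to an interval of length $\varepsilon\rho/L$. Fubini's theorem and $\nu_t\le\Lambda\mu$ now give
$$I\le\Lambda\,\frac{\varepsilon\rho}{L}\,\mu(W\cap G_{ij}).$$

We combine the two bounds and use that the $G_{ij}$ are disjoint:
$$\sum_{i<j}\tau_{ij}\le\frac{\Lambda\,(L-\rho)}{s-2\delta r'}\,\mu(W).$$
Reject nearly optimal sets from (7) for all pairs, and pass to compact subsets again. The classes now have distance at least $L$, and the cost exceeds the last bound by an arbitrarily small amount.

Starting at $\rho=s$, we reach $r'$ after finitely many steps. The increments $L-\rho$ sum to $r'-s$. Taking $r'$ close to $r$ and $\delta$ small proves the theorem. $\square$

## 5 Adversarial Risk and Centroid Based Representations

Let $X\sim\mu$, and let the label $Y\in\{1,\dots,c\}$ depend on $X$ in any way, possibly with noise. For a Borel classifier $g$ that never rejects, put
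$$\operatorname{err}_r(g)=\mathbb P\big(g(x')\ne Y\text{ for some }x'\text{ with }d(X,x')\le r\big),\qquad \operatorname{err}^*_r=\inf_g\operatorname{err}_r(g).$$
The *attack rate* $\alpha_s(g)$ is the probability that $g$ is not constant on the closed ball of radius $s$ around $X$.

In this section we assume one of two settings.

- **(P)** The pixels are independent, $d$ is the Hamming distance, $s$ and $r/s$ are positive integers, and $\eta=0$.
- **(N)** $\mu$ is a convex measure, $d$ comes from a norm, $0<s\le r$, and $\eta>0$ is arbitrary.

**Theorem 4.** *For every $g$ there is a classifier $g'$ that never rejects and satisfies*
$$\operatorname{err}_r(g')\le\operatorname{err}_s(g)+\Big(\frac rs-1\Big)\alpha_s(g)+\eta.$$
*Consequently, $\operatorname{err}^*_r\le\dfrac rs\operatorname{err}^*_s$.*

*Proof.* Let $A_i$ be the set of points on whose closed $s$-ball $g$ equals $i$. In setting (N) this set is coanalytic, and hence $\mu$-measurable. Two points at distance at most $2s$ have intersecting $s$-balls. So the $A_i$ form a $2s$-immune classifier with doubt $\alpha=\alpha_s(g)$. Every point outside their union counts as an error, which gives
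$$\operatorname{err}_s(g)=\alpha+e,\qquad e=\sum_i\mathbb P(X\in A_i,\ Y\ne i).$$

Theorem 2 or 3 gives a $2r$-immune restriction with compact classes $B_i$ and doubt at most $(r/s)\alpha+\eta$. The closed $r$-neighborhoods of the $B_i$ are disjoint. Let $g'$ equal $i$ on the $i$-th neighborhood, and $1$ outside all of them. Then $\operatorname{err}_r(g')\le(r/s)\alpha+\eta+e$. The last claim follows from $\alpha\le\operatorname{err}_s(g)$. $\square$

We now return to the representation that Hess et al. aim for. As centroids we take the unit vectors $e_1,\dots,e_c$, which are equidistant from the origin.

**Corollary 1.** *Let $f$ be $s$-immune with doubt $w$. There is a map $F$ into Euclidean $\mathbb R^c$ with Lipschitz modulus at most $2/r$ such that, with probability at least $1-(r/s)w-\eta$, the input $X$ is accepted by $f$ and $F(X)=e_{f(X)}$.*

*Proof.* Let $B_i$ be the classes of the $r$-immune restriction, and put $F_i(x)=\max\{0,1-2d(x,B_i)/r\}$. Then $F=e_i$ on $B_i$. Each coordinate is $2/r$-Lipschitz, and at most one is nonzero at any point. If $F_i(x)>0$ and $F_j(y)>0$ with $i\ne j$, then $d(x,B_i)+d(y,B_j)\ge r-d(x,y)$. Hence
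$$|F(x)-F(y)|\le F_i(x)+F_j(y)\le 2d(x,y)/r.\qquad\square$$

Halving the Lipschitz modulus thus doubles the bound on the share of inputs that miss their centroid.

## 6 Extremal Examples

### 6.1 The Factor Is Optimal

Take $n$ uniform bits, with $n$ even. Let $g$ predict class 1 if at most $n/2$ bits equal one, and class 2 otherwise. Rejecting the middle level gives a 1-immune restriction with doubt $w=\binom n{n/2}2^{-n}$.

Partition the cube into symmetric chains. Exactly $\binom n{n/2-r}$ of them pass through all the levels $n/2-r,\dots,n/2+r$. On each of these chains, an $r$-immune restriction of $g$ rejects at least $r$ points: it either rejects one class entirely, or leaves $r$ points between the two classes. For fixed $r$ and $n\to\infty$, its doubt is therefore at least
$$r\binom n{n/2-r}2^{-n}=(1-o(1))\,rw.$$
So the factor in Theorem 2 is optimal for independent pixels.

Now let $Y=g(X)$. Then $\operatorname{err}_1(g)=(2+o(1))w$. The points that any classifier labels correctly and robustly at budget $r$ form a $2r$-immune restriction of $g$. Hence $\operatorname{err}^*_r\ge(2r-o(1))w$, and the factor in Theorem 4 is optimal too.

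For Theorem 3, take the uniform distribution on $[0,1]$. Reject a closed central interval of length $s$, and give its two sides different labels. For $s\le r\le1/2$, every $r$-immune restriction has doubt at least $r$.

### 6.2 The Classifier Must Be Modified

Let $n=2m$ with $m=2^k-1$, and take uniform bits. Let $H\subseteq\{0,1\}^m$ be the Hamming code, which has density $1/(m+1)$ and covering radius one. Let $g$ predict class 2 on $H\times H$ and class 1 elsewhere. Then
$$\alpha_1(g)\le\frac{n+1}{(m+1)^2}\le\frac4n,\qquad\alpha_2(g)=1.$$
Rejecting every vulnerable input would thus reject everything. Here it suffices to reject $H\times H$.

### 6.3 An Assumption on the Inputs Is Needed

Let $\mu$ be uniform on the bit vectors of even weight, so that any $n-1$ pixels are independent. Reject the vectors of odd weight, and label the others by their first bit. This classifier is 1-immune with doubt zero. Flipping the first two bits matches its two classes perfectly at distance two. Every 2-immune restriction therefore has doubt at least $1/2$.

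## 7 Conclusions

For product and log-concave inputs, the doubt needed to stop an attack grows at most linearly with the attack budget. The constant is one, for every dimension and every number of classes. The same law holds for the optimal adversarial error, and it bounds the price of mapping classes onto their centroids with a small Lipschitz modulus. In these models, a low success rate for the best weak attack proves that a classifier resisting much stronger attacks exists.

The results are existence theorems. They do not give an efficient way to find the additional rejections, nor do they place the new classifier in a prescribed architecture. We also do not claim that natural images satisfy our hypotheses. It remains open whether the tailoring can be computed efficiently, and whether the factor $3/2$ for dependent pixels can be removed.

## References

- Agueh, M. 2005. Existence of solutions to degenerate parabolic equations via the Monge–Kantorovich theory. *Adv. Differential Equations* 10.
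- Balogh, J.; Mészáros, T.; and Wagner, A. Z. 2018. Two results about the hypercube. arXiv:1710.08509.
- Bhagoji, A. N.; Cullina, D.; and Mittal, P. 2019. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*.
- Borell, C. 1975. Convex set functions in $d$-space. *Period. Math. Hungar.* 6.
- Bungert, L., and Stinson, K. 2024. Gamma-convergence of a nonlocal perimeter arising in adversarial machine learning. *Calc. Var. PDE* 63.
- Caputo, P.; Münch, F.; and Salez, J. 2024. Entropy and curvature: beyond the Peres–Tetali conjecture. arXiv:2401.17148.
- Chakrabarty, D., and Seshadhri, C. 2016. An $o(n)$ monotonicity tester for Boolean functions over the hypercube. *SIAM J. Comput.* 45.
- Chakrabarty, D., and Seshadhri, C. 2024. Directed hypercube routing, a generalized Lehman–Ron theorem, and monotonicity testing. arXiv:2409.02206.
- Gangbo, W., and McCann, R. J. 1996. The geometry of optimal transportation. *Acta Math.* 177.
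- García Trillos, N.; Jacobs, M.; and Kim, J. 2023. The multimarginal optimal transport formulation of adversarial multiclass classification. *JMLR* 24.
- Hess, S.; Duivesteijn, W.; and Mocanu, D. 2020. Softmax-based classification is k-means clustering: formal proof, consequences for adversarial attacks, and improvement through centroid based tailoring. arXiv:2001.01987.
- *The integrity of the hypercube.* Preprint, arXiv:2612.47453.
- Kellerer, H. G. 1984. Duality theorems for marginal problems. *Z. Wahrsch. Verw. Gebiete* 67.
- Lehman, E., and Ron, D. 2001. On disjoint chains of subsets. *J. Combin. Theory Ser. A* 94.
- Mahloujifar, S.; Diochnos, D. I.; and Mahmoody, M. 2019. The curse of concentration in robust learning. *AAAI*.
- McCann, R. J. 1997. A convexity principle for interacting gases. *Adv. Math.* 128.
- Petridis, G. 2011. Plünnecke's inequality. *Combin. Probab. Comput.* 20.
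- Pydi, M. S., and Jog, V. 2020. Adversarial risk via optimal transport and optimal couplings. *ICML*.
- Ruzsa, I. Z. 1989. An application of graph theory to additive number theory. *Scientia Ser. A* 3.
- Shafahi, A.; Huang, W. R.; Studer, C.; Feizi, S.; and Goldstein, T. 2019. Are adversarial examples inevitable? *ICLR*.
- Su, J.; Vargas, D. V.; and Sakurai, K. 2019. One pixel attack for fooling deep neural networks. *IEEE Trans. Evol. Comput.* 23.
- Tramèr, F. 2022. Detecting adversarial examples is (nearly) as hard as classifying them. *ICML*.
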